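# ONE DATASET, ANY POLICIES: THE JOINT OPTIMA OF PREFERENCE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference objectives that share a score and differ in their *link*, the loss applied to a score gap, can converge to different policies. We ask how those policies are related when the objectives are trained on the same data. Labels are exact win probabilities from a fixed utility model, such as Bradley–Terry or Thurstone. For smooth links with positive curvature we determine every combination of optima that a dataset can produce on a given set of responses, allowing it to contain other responses too. There are three constraints. Links that are rescalings of each other agree up to temperature. A link matched to the labelling model returns the true utilities. The third is an exceptional identity, which holds only under Bradley–Terry labels and only within one family of links: two links that are both biased have errors that cancel exactly on every comparison graph. Nothing else constrains the optima. Any finite set of links can be sent to any policies that respect these constraints, exactly and simultaneously, by one dataset with equal weights. Along a continuous family, such as DPO with varying label smoothing, the policy can approximate any continuous curve. For $N$ analytic links under no constraint, $(N+1)K+O(N)$ weighted comparisons realise every combination of rankings of $K$ responses.

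## 1 INTRODUCTION

DPO (Rafailov et al., 2023), IPO (Azar et al., 2024), cDPO (Mitchell, 2023) and rDPO (Chowdhury et al., 2024) score responses in the same way and apply different links to the score gap. Anonymous (2027) grade the senses in which two such objectives can coincide. They attach to each link a *target map*, the gap it fits to an isolated pair. They also show that a chain of exact labels can make one link reverse a preference that another keeps.

That work decides whether two objectives are the same. Objectives that differ could still be closely related. The target map of cDPO is intermediate in shape between those of DPO and IPO, so one might expect its policy to be intermediate too. One might also expect a preference on which ten objectives agree to be real. Both expectations concern the *joint* behaviour of several optima, which we study through four questions.

**Question 1.** *Which combinations of policies can several links reach on one dataset?*

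All of them, apart from three constraints (Section 3). The choice of responses and pairs suffices to produce them. No label has to be altered and no pair reweighted.

**Question 2.** *Can several biased objectives be combined into a correct one?*

In exactly one case (Section 4). Under Bradley–Terry labels, the scores fitted by $e^{-\Delta}+\Delta/2$ and $e^{-\Delta}-\Delta/2$ add up to the true utilities on every dataset. They belong to a one-parameter family of *mirror pairs*. Without such a pair, the margins fitted by any number of biased links do not determine even the sign of the true gap.

**Question 3.** *What can happen along a hyperparameter sweep?*

Anything continuous (Section 5). The winning response can change any number of times as label smoothing crosses an arbitrarily short interval.

**Question 4.** *How large must the dataset be?*

For $N$ analytic links, a fixed panel of at most $7(N+1)$ extra responses produces every combination of rankings, however many responses are ranked (Section 6).

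## 2 WHAT AN OPTIMUM IS MADE OF

**Labels and datasets.** Fix one prompt. Response $i$ has a utility $u_i$ and beats response $j$ with probability $F(u_i-u_j)$. The *labelling function* $F$ is the sigmoid $\sigma$ for Bradley–Terry and a normal distribution function for Thurstone. We choose the unit of utility so that $F'(0)=\frac14$.

A *dataset* is a connected graph of labelled pairs with weights $w_{ij}>0$. It is *plain* if every weight is 1. The *optimum* of a link $\ell$ is the score vector $s$, defined up to a shift, that minimises

$$\sum_{\{i,j\}} w_{ij}\big[F(u_i-u_j)\,\ell(s_i-s_j)+F(u_j-u_i)\,\ell(s_j-s_i)\big]. \tag{1}$$

Scores are free parameters, as in Experiment 2 of Anonymous (2027). With DPO's score the policy is $\pi\propto\pi_{\rm ref}\exp(s/\beta)$. Prescribing the scores of $K$ responses therefore prescribes the policy conditioned on those responses.

**Normal form.** Multiplying a link by a positive constant leaves its optimum unchanged. Rescaling its argument amounts to changing $\beta$. We remove both freedoms by requiring

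$$\ell(0)=0,\qquad \ell'(0)=-2,\qquad \ell''(0)=1 .$$

Having the same normal form is the link condition in the Loss level of Anonymous (2027). A normalised link is determined by its second derivative (Table 1).

**Matched links.** Let $g(d)$ be the margin a normalised link fits to an isolated pair with utility gap $d$. This is its target map composed with $F$. The link is *matched* if $g(d)=d$ and *biased* otherwise.

Table 1: Normal forms (derivations in Appendix C).

| Link | Normalised $\ell''(\Delta)$ | Matched to Bradley–Terry |
|---|---|---|
| squared (IPO) | $1$ | no |
| logistic (DPO) | $\operatorname{sech}^2(\Delta/2)$ | yes |
| label-smoothed (cDPO) | $\operatorname{sech}^2(r\Delta/2)$, $r=1-2\epsilon$ | only at $\epsilon=0$ |
| noise-corrected (rDPO) | $\operatorname{sech}^2(r\Delta/2)$, $r=1/(1-2\epsilon)$ | only at $\epsilon=0$ |
| shifted logistic (SimPO) | $\sigma'(r\Delta-\gamma)/\sigma'(\gamma)$, $r=(1+e^\gamma)/2$ | only at $\gamma=0$ |
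| exponential | $e^{-\Delta/2}$ | yes |
| linear-exponential $\lambda_c$ | $e^{-c\Delta}$ | only at $c=\frac12,\,1$ |

## 3 THREE CONSTRAINTS AND NO OTHERS

Can four methods choose four different winners from the same exact labels? Seven pairs are enough. In Table 2, four responses are joined to a common anchor by chains of one or two pairs. Any labels on a tree are exact Bradley–Terry labels for suitable utilities, and each fitted score is a sum of targets.

Table 2: Scores above the anchor, in each method's own units (IPO target 1, $\epsilon=0.1$). The DPO column is also the true utility.

| Response | Labels along its chain | DPO | IPO | cDPO | rDPO |
|---|---|---|---|---|---|
| A | 0.76, 0.76 | 2.305 | **1.040** | 1.771 | 3.101 |
| B | 0.85, 0.66 | 2.398 | 1.020 | **1.789** | 3.555 |
| C | 0.88, 0.61 | **2.440** | 0.980 | 1.767 | 4.228 |
| D | 0.89 | 2.091 | 0.780 | 1.463 | **4.369** |

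The general statement controls every score, for any number of links.

**Result 1.** *Take finitely many links with distinct normal forms. Prescribe the utilities of $K$ responses and one score vector for each link. Some plain dataset has these optima if and only if every matched link is assigned the utilities and every mirror pair satisfies equation (2) below.*

The formal version is Theorem 1. For example, under Bradley–Terry labels there is a dataset on which DPO and IPO both return the true utilities of the $K$ responses while cDPO returns their negatives. Under Thurstone labels all four methods can be prescribed freely.

**Why target maps are not enough.** On a tree, every linear relation among target maps passes to the optima. The logistic and exponential links, for instance, have the same normalised target map and agree on all trees. Under Thurstone labels Result 1 makes their optima independent. The proof must therefore use cycles.

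**How the proof works.** Mark two responses in a dataset. Record their utility gap and the margin fitted by each link as one vector. Joining datasets end to end adds these vectors, and the attainable vectors form a linear space. A second construction holds one response between two opposing comparisons. Each link then resists moving that response in proportion to its own curvature. This multiplies the coordinates of an attainable vector by different factors. Two links can thus be steered separately unless their curvatures agree in every such construction. That condition is a functional equation, which we solve.

## 4 THE EXCEPTION: MIRROR PAIRS

Which biased links cannot be steered separately? Define

$$\lambda_c(\Delta)=\frac{e^{-c\Delta}-1+c\Delta}{c^2}-2\Delta .$$

The limit $c=0$ is IPO's link and $c=\frac12$ is the exponential link. For $c>0$ the link is a rescaling of $e^{-\Delta}+(1-2c)\Delta$. Under Bradley–Terry labels, we call $\lambda_c$ and $\lambda_{1-c}$ a *mirror pair* when $c\notin\{0,\frac12,1\}$.

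**Result 2.** *Both links of a mirror pair are biased, and on every dataset their optima satisfy*

$$c\,s^{(c)}+(1-c)\,s^{(1-c)}=u \tag{2}$$

*up to a shift. No other set of distinct biased links obeys any relation, under any labelling function.*

In terms of policies, (2) says that $\pi_{(c)}^{\,c}\,\pi_{(1-c)}^{\,1-c}$ is proportional to the KL-regularised optimum $\pi_{\rm ref}\exp(u/\beta)$. The two objectives have different losses and, in general, different optima, so the Loss and Opt levels do not record this relationship.

For an example, take the chain with utilities $(5,0,1,2,3)$ used by Anonymous (2027). Its end-to-end gap is 2. The link $e^{-\Delta}+\Delta/2$ fits $-0.053$ and reverses the preference. The link $e^{-\Delta}-\Delta/2$ fits $2.053$. Adding pairs or changing weights can move both numbers, and their sum stays at 2.

## 5 WHAT A HYPERPARAMETER SWEEP CAN DO

Is the policy at least a simple function of a hyperparameter? It is continuous, and no further shape is guaranteed.

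**Result 3.** *Fix $\epsilon_1<\frac12$ and any continuous curve $\epsilon\mapsto\pi_\epsilon$ of positive distributions on $K$ responses, $0\le\epsilon\le\epsilon_1$. For every tolerance there is a plain Bradley–Terry dataset on which cDPO's policy, conditioned on these responses, follows the curve within that tolerance for all $\epsilon$.*

This is Corollary 2. Theorem 1(c) gives the corresponding statement for every compact continuous family of links.

## 6 HOW MUCH DATA IT TAKES

Does each response need its own elaborate construction? When weights are allowed, one small construction serves all of them.

**Result 4.** *Take $N$ distinct biased analytic links with no mirror pair. There is a fixed panel of at most $7(N+1)$ responses, of which $N+1$ are anchors, with the following property. Comparing $K$ new responses with the anchors, at suitable frequencies, realises any true ranking together with any $N$ fitted rankings.*

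The construction uses at most $(N+1)K+9N+6$ pairs. It also realises all sufficiently small score vectors exactly. For that task, the number of pairs plus the number of extra responses must be at least $N(K-1)$. Our count is within a factor $1+o(1)$ of this bound as $N$ and $K$ grow (Theorem 2).

## 7 WHAT THIS MEANS IN PRACTICE

- *Read agreement together with the design.* Any number of biased objectives, with no mirror pair among them, can agree exactly on a set of responses and rank it backwards.
- *Two settings do not bracket those between them.* Equal policies at two smoothing levels do not constrain the policy at an intermediate level.
- *Audit the choice of pairs.* Every label in our constructions is correct, so checking labels would find nothing.

**Limitations.** These are existence results about population optima with free scores. They do not estimate how often large disagreements occur, and they do not model shared parameters. The hinge and non-convex links are excluded. We give no size bound for plain datasets, and the weights in Result 4 can be very uneven. The extra responses cannot be dispensed with: the best response of an entire dataset never has the lowest fitted score (Proposition 2).

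## 8 RELATED WORK

**Independent outcomes of different rules.** The form of our question comes from Saari (1984). He showed that positional voting rules whose score vectors are linearly independent, modulo constants, can be given arbitrary rankings by one profile. The closest result for paired comparisons is Tran (2013). She prescribes the rankings of any two of three methods (principal eigenvector, HodgeRank and tropical eigenvector) by choosing an inconsistent comparison matrix. Neither author needs extra alternatives. We allow extra responses and require labels to follow a fixed utility model. In that setting we treat any number of nonlinear objectives, prescribe their scores and the ground truth, and classify the exceptions.

**Links and designs.** Anonymous (2027) supply our setting. Their Proposition 4 shows that a single biased link reverses some pair on some chain. Tang et al. (2025) show that Elo can misorder transitive data under general matchmaking. Chen et al. (2026) study how sampling changes IPO's optimum. The preprint *Poisoning Preference Learning through Indirect Behavioral Comparisons* (2026) reverses a Bradley–Terry ranking by adding alternatives. Ge et al. (2024) prove that loss-based rules fail basic axioms, and An et al. (2026) design losses that implement different voting rules. These works describe individual objectives. Theorem 1 describes the joint range of a whole family.

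**Tools.** Equation (1) is the energy of a nonlinear resistor network (Duffin, 1947). Approximation theorems for such networks concern the map from input to output voltages (Scellier & Mishra, 2023; van Waarde et al., 2026). Our variable is the law obeyed by all the elements. Lemma 2 is an elementary relative of Yamabe's (1950) theorem on path-connected subgroups. The partition-of-unity step is the standard Stone–Weierstrass argument for modules (Nachbin, 1967). Linear-exponential losses are familiar from estimation theory (Zellner, 1986). We know of no earlier appearance of identity (2).

## 9 CONCLUSION

Across datasets with exact labels, the optima of preference objectives are tied together only by a common loss, a match to the labelling function, or the mirror identity. Two questions remain open. The first is which combinations of rankings are attainable when every response in the dataset is prescribed. The second is how many pairs a plain dataset needs to realise margins of a given size.

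## REFERENCES

Z. An, D. Nakshbandi, and W. Du. Differential voting: Loss functions for axiomatically diverse aggregation of heterogeneous preferences. arXiv:2601.18824, 2026.

Anonymous. Graded equivalence certificates for preference optimisation. Under review at *ICLR*, 2027.

M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. In *AISTATS*, 2024.

Y. Chen, Y. He, M. I. Jordan, and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

S. R. Chowdhury, A. Kini, and N. Natarajan. Provably robust DPO: Aligning language models with noisy feedback. In *ICML*, 2024.

R. J. Duffin. Nonlinear networks. IIa. *Bulletin of the American Mathematical Society*, 53, 1947.

L. Ge et al. Axioms for AI alignment from human feedback. In *NeurIPS*, 2024.

E. Mitchell. A note on DPO with noisy preferences and relationship to IPO. Online note, 2023.

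L. Nachbin. *Elements of Approximation Theory*. Van Nostrand, 1967.

*Poisoning Preference Learning through Indirect Behavioral Comparisons*. arXiv:2612.17720, 2026.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*, 2023.

D. G. Saari. The ultimate of chaos resulting from weighted voting systems. *Advances in Applied Mathematics*, 5, 1984.

B. Scellier and S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063, 2023.

S. Tang, Y. Wang, and C. Jin. Is Elo rating reliable? A study under model misspecification. arXiv:2502.10985, 2025.

N. M. Tran. Pairwise ranking: Choice of method can produce arbitrarily different rank order. *Linear Algebra and its Applications*, 438, 2013.

H. J. van Waarde, B. Scellier, and E. T. Nguyen. Target-clamped contrastive learning in nonlinear resistive networks with monotone elements. arXiv:2611.24162, 2026.

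H. Yamabe. On an arcwise connected subgroup of a Lie group. *Osaka Mathematical Journal*, 2, 1950.

A. Zellner. Bayesian estimation and prediction using asymmetric loss functions. *Journal of the American Statistical Association*, 81, 1986.

**Guide to the appendix.** Appendix A fixes the assumptions and states the theorems, B proves them, and C derives the tables.

## A FORMAL STATEMENTS

### A.1 ASSUMPTIONS

The labelling function $F:\mathbb R\to(0,1)$ is real-analytic and strictly increasing, with $F(-d)=1-F(d)$ and $F'(0)=\frac14$. Write $f=2F-1$.

Fix $\delta\in(0,\infty]$. A dataset is a finite connected simple graph with utilities and positive weights, such that $|u_i-u_j|<\delta$ on every labelled pair.

**Definition 1 (Links and families).** *A link is a $C^2$ function $\ell:\mathbb R\to\mathbb R$ with $\ell''>0$ and $\ell'(0)<0$, such that $F(d)\ell(\Delta)+F(-d)\ell(-\Delta)$ has a finite minimiser $g(d)$ for every $|d|<\delta$. Links are taken in normal form. A link is matched if $g(d)=d$ for all $|d|<\delta$. A family is a set of distinct links $\ell_\alpha$ indexed by a compact metric space $\Lambda$, with $\ell_\alpha''(\Delta)$ jointly continuous.*

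Every finite set of distinct links is a family. A finite $\delta$ accommodates rDPO, whose target is infinite for extreme labels. All results hold for every admissible $\delta$, however small.

### A.2 JOINT OPTIMA

**Proposition 1 (Mirror identity).** *Let $F=\sigma$ and $c\notin\{0,\frac12,1\}$. Then $\lambda_c$ and $\lambda_{1-c}$ are biased links, and their optima satisfy (2) on every dataset.*

**Definition 2 (Feasible prescriptions).** *A prescription on $K\ge2$ responses is a vector $u\in\mathbb R^K$ and a continuous map $\alpha\mapsto t^\alpha\in\mathbb R^K$, with every vector shifted to have first coordinate 0. It is feasible if*

1. *$t^\alpha=u$ whenever $\ell_\alpha$ is matched, and*
2. *$c\,t^\alpha+(1-c)\,t^{\alpha'}=u$ whenever $F=\sigma$ and $(\ell_\alpha,\ell_{\alpha'})=(\lambda_c,\lambda_{1-c})$ is a mirror pair.*

**Theorem 1 (Joint range).** *Fix a family.*

*(a) The utilities and optima of any dataset, restricted to any $K$ of its responses, form a feasible prescription.*

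*(b) If $\Lambda$ is finite, every feasible prescription arises in this way from a plain dataset.*

*(c) For any $\Lambda$, any feasible prescription and any $\zeta>0$, some plain dataset contains $K$ responses with utilities $u$ and optima satisfying $\sup_\alpha\|s^\alpha-t^\alpha\|_\infty<\zeta$.*

**Corollary 1 (Combining objectives).** *For a finite family, the following are equivalent:*

1. *some function of the fitted margins $(s_i^\alpha-s_j^\alpha)_\alpha$ equals $\operatorname{sign}(u_i-u_j)$ for all responses $i,j$ of all plain datasets;*
2. *the family contains a matched link or a mirror pair.*

**Corollary 2 (The DPO-score family).** *Let $\ell_r''(\Delta)=\operatorname{sech}^2(r\Delta/2)$, with $r$ in a compact subset of $[0,\infty)$, and choose $\delta$ so that $r|f(d)|<1$ for all such $r$ and all $|d|<\delta$. Under Thurstone labels every prescription is feasible. Under Bradley–Terry labels the only constraint is $t^r=u$ at $r=1$.*

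### A.3 SIZE

**Theorem 2 (A fixed panel).** *Let $\ell_1,\dots,\ell_N$ be distinct, biased and real-analytic, with no mirror pair.*

*(a) There are $R>0$ and a dataset with at most $7(N+1)$ responses and $9N+6$ pairs, containing $N+1$ anchors, with the following property. Let $K\ge2$ and $u,t^1,\dots,t^N\in[-R,R]^K$. Add $K$ responses with utilities $u$, each paired with the anchors only. For suitable positive weights on the new pairs, the optimum of $\ell_\alpha$ on the new responses is $t^\alpha$ up to a shift, for every $\alpha$.*

*(b) Fix $u\in\mathbb R^K$. The prescriptions attained by datasets with $m$ pairs and $n$ extra responses, where $m+n<N(K-1)$, have Lebesgue measure zero in $\mathbb R^{N(K-1)}$.*

**Proposition 2 (Extra responses are needed).** *In a dataset with at least two responses, a response of strictly greatest utility does not attain the minimum fitted score.*

## B PROOFS

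### B.1 BALANCE EQUATIONS

Define the *force* and the *stiffness* of a pair by

$$\varphi(\Delta,d)=F(d)\ell'(\Delta)-F(-d)\ell'(-\Delta),\qquad \kappa=\partial_\Delta\varphi>0 .$$

Then $\varphi(-\Delta,-d)=-\varphi(\Delta,d)$ and $\kappa(-\Delta,-d)=\kappa(\Delta,d)$. Write $\ell'=a-h$ with $a$ odd and $h$ even. This gives

$$\varphi(\Delta,d)=a(\Delta)-f(d)h(\Delta),\qquad a'>0,\quad a'(0)=1,\quad h(0)=2 . \tag{3}$$

In particular $\kappa(0,0)=1$, the function $g$ is odd, and $g'(0)=1$.

Each term of (1) is strictly convex in its margin and has a finite minimiser, so it tends to infinity with the absolute margin. The graph is connected, so the optimum exists and is unique once one score is fixed at zero. It is characterised by the balance equations

$$\sum_j w_{ij}\,\varphi(s_i-s_j,\,u_i-u_j)=0\qquad\text{for every } i. \tag{4}$$

The left sides sum to zero, so the equation at the fixed response can be dropped. The Jacobian of the remaining equations is a grounded graph Laplacian with positive weights, and is invertible.

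We use the implicit function theorem with $\alpha$ as a continuous parameter. Suppose a system and its first derivatives in the other variables are jointly continuous, and its Jacobian in the unknowns is invertible. Then its local solution and that solution's first derivatives are jointly continuous. Since $\Lambda$ is compact, limits and difference quotients converge uniformly in $\alpha$. In particular, each fitted margin is a $C^1$ function of the utilities and weights, with values in $C(\Lambda)$.

**Proof of Proposition 1.** We have $c\lambda_c'(\Delta)=1-2c-e^{-c\Delta}$ and $\sigma(\pm d)=e^{\pm d/2}/(2\cosh(d/2))$. Hence

$$c\,\varphi_c(\Delta,d)=\frac{\sinh(c\Delta-d/2)+(1-2c)\sinh(d/2)}{\cosh(d/2)} . \tag{5}$$

This has a zero in $\Delta$ for every $d$, so $\lambda_c$ is a link. It is matched exactly when $\sinh((2c-1)d/2)=(2c-1)\sinh(d/2)$ for all $|d|<\delta$. Comparing cubic terms gives $(2c-1)^3=2c-1$, which our choice of $c$ excludes. The same applies to $1-c$.

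Suppose $c\Delta+(1-c)\Delta'=d$. Replacing $(c,\Delta)$ by $(1-c,\Delta')$ negates both terms in the numerator of (5). So $(1-c)\varphi_{1-c}(\Delta',d)=-c\,\varphi_c(\Delta,d)$. If $s$ solves (4) for $\lambda_c$, then $(u-cs)/(1-c)$ solves (4) for $\lambda_{1-c}$. □

**Proof of Proposition 2.** For $d>0$ and $\Delta\le0$ we have $\varphi(\Delta,d)\le\varphi(0,d)=-2f(d)<0$. If the best response had the minimum score, every term of its equation (4) would be negative. □

### B.2 TWO OPERATIONS ON DATASETS

A dataset with two distinct marked responses $i,j$ has the *gap vector*

$$D=\big(D_u,(D_\alpha)_\alpha\big)=\big(u_i-u_j,\,(s^\alpha_i-s^\alpha_j)_\alpha\big)\in\mathbb R\times C(\Lambda).$$

Let $V$ be the set of gap vectors of plain datasets, and $\overline V$ its closure in the supremum norm.

**Lemma 1 (Curves).** *Let $S$ be the span of the values of a collection of $C^1$ curves in a finite-dimensional space. Suppose each curve is defined on an open interval and has $\gamma(0)=0$. Then every sufficiently small element of $S$ is a sum of $\dim S$ differences $\gamma(\tau')-\gamma(\tau)$.*

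*Proof.* The derivatives $\gamma'(\tau)$ lie in $S$. They span $S$, because each curve is the integral of its derivative. Choose a basis $\gamma_k'(\tau_k)$. By the inverse function theorem, the map $(\eta_k)\mapsto\sum_k[\gamma_k(\tau_k+\eta_k)-\gamma_k(\tau_k)]$ covers a neighbourhood of 0 in $S$. □

**Lemma 2 (Addition).** *$\overline V$ is a linear space. If $\Lambda$ is finite, then $V=\overline V$.*

*Proof.* Glue two datasets at one response, shifting the utilities of one so that they agree there. The loss separates, so each part keeps its fitted margins. Thus $V$ is closed under addition. Exchanging the marked responses negates a gap vector, so $V$ is a group.

Take $D\in V$ and multiply all utilities of its dataset by $\tau$. This gives a $C^1$ curve $\gamma$ in $V$, defined on a neighbourhood of $[0,1]$, with $\gamma(0)=0$ and $\gamma(1)=D$. For real $\theta$, the elements $n[\gamma(\tau+\theta/n)-\gamma(\tau)]$ of $V$ converge to $\theta\gamma'(\tau)$. So the closed group $\overline V$ contains the Riemann sums of $\int_0^1\theta\gamma'(\tau)\,d\tau$, and hence contains $\theta D$.

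If $\Lambda$ is finite, Lemma 1 shows that $V$ contains a neighbourhood of 0 in its span. A group with this property equals its span, which is closed. □

For $|D_u|<\delta$, write $\kappa_\alpha(D)=\kappa_\alpha(D_\alpha,D_u)$. Let $W=\{b\in\overline V:b_u=0\}$, regarded as a closed subspace of $C(\Lambda)$.

**Lemma 3 (Multiplication).** *If $b\in W$ and $D\in\overline V$ with $|D_u|<\delta$, then the function $\alpha\mapsto b_\alpha/(1+2\kappa_\alpha(D))$ lies in $W$.*

*Proof.* Given $P^1,P^2,P^3\in\overline V$ with $|P^j_u|<\delta$, define $z_\alpha$ by

$$\sum_{j=1}^3\varphi_\alpha\big(z_\alpha-P^j_\alpha,\,-P^j_u\big)=0 . \tag{6}$$

Each summand is continuous, strictly increasing in $z_\alpha$, and has a zero. So the solution exists and is unique. We claim that $z\in W$.

First let each $P^j$ lie in $V$, realised by a dataset $X_j$. Appending a pair of gap zero if necessary, we may assume that its marked responses are not adjacent. Take a root $o$ of utility 0 and three responses $y_j$ of utility $P_u^j$. Join $y_j$ to $o$ by $M$ copies of $X_j$ that share only their marked responses. Finally pair a new response $x$, of utility 0, with each $y_j$. The result is a plain dataset.

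By uniqueness of the optimum, the $M$ copies receive the same scores and act as one copy of weight $M$. Fix $s_o=0$, drop the root's equation, and divide every remaining equation except that of $x$ by $M$. The system is affine in $\mu=1/M$.

At $\mu=0$ the equations of the $X_j$ do not involve $s_x$, and they give $s_{y_j}=P_\alpha^j$. The equation of $x$ is then (6). The Jacobian is block triangular, with grounded Laplacians and one positive scalar on its diagonal. The implicit function theorem gives $s_x^\alpha\to z_\alpha$ uniformly as $M\to\infty$. Marking $x$ and $o$ shows that $z\in W$. The solution of (6) is continuous in the $P^j$ in the supremum norm, so the claim extends to $P^j\in\overline V$.

Now take $(P^1,P^2,P^3)=(\eta b,D,-D)$. At $\eta=0$ the solution is $z=0$, because $\varphi$ is odd. Differentiating (6) there gives

$$(z_\alpha'-b_\alpha)+2\kappa_\alpha(D)\,z_\alpha'=0 .$$

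The functions $z(\eta)/\eta$ lie in $W$ and converge uniformly to $z'$. □

### B.3 LINKS THAT CANNOT BE SEPARATED

**Lemma 4 (Separation).** *Let $\ell_1\ne\ell_2$ be biased, and let $U\subset\mathbb R^3$ be the span of the vectors $(d,g_1(d),g_2(d))$ for $|d|<\delta$. Suppose $\kappa_1(D)=\kappa_2(D)$ for all $D\in U$ with $|D_u|<\delta$. Then $F=\sigma$ and the two links form a mirror pair.*

*Proof.* **Step 1: the biases are proportional.** Differentiating at $d=0$ shows that $(1,1,1)\in U$. Suppose also $(0,1,1)\in U$. Then $\kappa_1(\Delta,d)=\kappa_2(\Delta,d)$ for all $\Delta$ and all $|d|<\delta$. By (3), $a_1'=a_2'$ and $h_1'=h_2'$. So $\ell_1''=\ell_2''$, which contradicts $\ell_1\neq\ell_2$.

The subspace $U\cap\{D_u=0\}$ therefore has dimension at most one. It contains every vector $(0,g_1(d)-d,g_2(d)-d)$, and both links are biased. Hence it is spanned by $(0,1,\rho)$ for some $\rho\notin\{0,1\}$, and

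$$g_2(d)-d=\rho\,(g_1(d)-d).$$

The hypothesis now reads $\kappa_1(d+\theta,d)=\kappa_2(d+\rho\theta,d)$ for all real $\theta$. Both forces vanish at $\theta=g_1(d)-d$. Integrating from that point gives

$$\varphi_1(d+\theta,d)=\rho^{-1}\varphi_2(d+\rho\theta,d). \tag{7}$$

**Step 2: reduction to one function.** Put $c=\rho/(\rho-1)$, $x=d+\theta$ and $y=d/\rho+\theta$, so that $d=c(x-y)$. Write

$$a=a_1,\quad A=a',\quad h=h_1,\quad \tilde a(y)=a_2(\rho y)/\rho,\quad \tilde h(y)=h_2(\rho y)/\rho .$$

By (3), equation (7) becomes

$$a(x)-\tilde a(y)=f(c(x-y))\,[h(x)-\tilde h(y)]\qquad\text{whenever }|c(x-y)|<\delta .$$

Setting $y=x$ gives $\tilde a=a$. Dividing by $x-y$ and letting $y\to x$ gives $h-\tilde h=2A/c$.

Next exchange $x$ and $y$. Since $f$ is odd and vanishes only at 0, we get $h(x)-\tilde h(y)=h(y)-\tilde h(x)$. So $h+\tilde h$ is locally constant, and therefore constant. Each side of this equality also equals the average of the two sides, which is $(A(x)+A(y))/c$. Thus

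$$c\,[a(x)-a(y)]=f(c(x-y))\,[A(x)+A(y)]. \tag{8}$$

**Step 3: solving (8).** Fix $y$ close to, and different from, a given point $x$. Solving (8) for $A(x)$ shows that $A=a'$ is locally as smooth as $a$. By induction $a$ is infinitely differentiable.

Write $f(d)=d/2+f_3d^3+O(d^5)$ and apply (8) to the points $x+\tau$ and $x-\tau$. The coefficients of $\tau^3$ give

$$\tfrac c3A''=cA''+16c^3f_3A,\qquad\text{so}\qquad A''=-24c^2f_3\,A\quad\text{on }\mathbb R .$$

The function $A$ is even and positive, with $A(0)=1$. Hence $A(x)=\cosh(\nu cx)$ for some $\nu\ge0$. Taking $y=-x$ in (8) gives

$$f(d)=\nu^{-1}\tanh(\nu d/2),$$

read as $d/2$ when $\nu=0$. By analyticity this holds on all of $\mathbb R$. Since $|f|<1$, we have $\nu\ge1$.

From Step 2, $h'=-\tilde h'=A'/c=\nu\sinh(\nu cx)$. Therefore

$$\ell_1''(x)=A(x)-h'(x)=\cosh(\nu cx)-\nu\sinh(\nu cx).$$

Positivity for all $x$ forces $\nu\le1$. So $\nu=1$, $F=\sigma$ and $\ell_1''(x)=e^{-cx}$.

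Finally $\ell_2''(\rho y)=\tilde a'(y)-\tilde h'(y)=e^{cy}$. Since $c/\rho=c-1$, this says $\ell_2''(x)=e^{-(1-c)x}$. The links are $\lambda_c$ and $\lambda_{1-c}$. The definition of $c$ excludes 0 and 1, and $\ell_1\ne\ell_2$ excludes $\frac12$. □

### B.4 THE JOINT RANGE

**Proof of Theorem 1.** (a) For a matched link, $s=u$ minimises every term of (1). Proposition 1 gives the mirror constraint. Continuity in $\alpha$ was shown in B.1.

(b, c) Let $Z\subset C(\Lambda)$ consist of the functions $\psi$ that vanish at matched links and satisfy $c\psi_\alpha+(1-c)\psi_{\alpha'}=0$ on mirror pairs. By (a), $W\subset Z$. We show that $W=Z$.

The space $\overline V$ contains the single-pair vectors $(d,(g_\alpha(d))_\alpha)$. It also contains their derivative at 0, the all-ones vector $\mathbf 1$. So $W$ contains the functions $\alpha\mapsto g_\alpha(d)-d$.

Let $\mathcal A$ be the closed unital algebra generated by the multipliers $1/(1+2\kappa_\alpha(D))$ of Lemma 3. That lemma gives $\mathcal AW\subset W$. Call two indices equivalent if every multiplier agrees on them, and let $Q$ be the quotient space. It is compact and Hausdorff, and $\mathcal A=C(Q)$ by Stone–Weierstrass. By Lemma 4, two biased links in one class form a mirror pair. So a class contains no biased link, one biased link, or exactly two that form a mirror pair.

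Fix $\psi\in Z$ and a class $q$. There is a $b^q\in W$ that equals $\psi$ on $q$. If $q$ contains no biased link, take $b^q=0$. Otherwise choose a biased $\alpha\in q$ and a $d$ with $g_\alpha(d)\ne d$. Scale the function $g_\cdot(d)-d$ to equal $\psi$ at $\alpha$. Both functions lie in $Z$, so they agree on the rest of $q$.

Fix $\zeta>0$. The classes on which $|b^q-\psi|<\zeta$ throughout form an open neighbourhood of $q$, because their complement is the image of a compact set. Take a finite subcover, indexed by $q_k$, and a subordinate partition of unity $\chi_k\in C(Q)$. Then $\sum_k\chi_kb^{q_k}$ lies in $W$ and is within $\zeta$ of $\psi$. Since $W$ is closed, $W=Z$.

Now take a feasible prescription. For each $i\ge2$,

$$\big(u_i,(t_i^\alpha)_\alpha\big)=u_i\mathbf 1+\big(0,(t^\alpha_i-u_i)_\alpha\big)\in\overline V .$$

If $\Lambda$ is finite, this vector lies in $V$ by Lemma 2. In general it can be approximated by elements of $V$. Appending one pair makes the utility coordinate exact. The other coordinates change by a uniformly small amount, because $g_\alpha(d)\to0$ uniformly as $d\to0$.

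Join response $i$ to response 1 by the resulting dataset, for each $i\ge2$. These $K-1$ datasets share only response 1, so each keeps its margins. □

**Proof of Corollary 1.** A matched link or a mirror pair determines $u_i-u_j$. Without either, Theorem 1(b) gives two plain datasets with the same fitted margins on two responses and opposite non-zero utility gaps. □

**Proof of Corollary 2.** Here $a(\Delta)=(2/r)\tanh(r\Delta/2)$ and $h=2$, so $g_r(d)=(2/r)\operatorname{artanh}(rf(d))$, with limits taken at $r=0$. The link is matched exactly when $f(d)=\tanh(rd/2)/r$, an identity that extends to $\mathbb R$ by analyticity. Both labelling functions have $f(d)\to1$ as $d\to\infty$. This forces $r=1$ and $F=\sigma$. There is no mirror pair, since $\ell_r''$ is even and $e^{-c\Delta}$ is even only for $c=0$. □

Result 3 follows by prescribing $t^r=(\beta/r)\log(\pi_\epsilon/\pi_{\rm ref})$ with $r=1-2\epsilon$, taking $u=t^1$, and applying Theorem 1(c).

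### B.5 THE PANEL

**Proof of Theorem 2.** (a) Let $U\subset\mathbb R^{N+1}$ be the span of the single-pair gap vectors. By Lemma 1, every small element of $U$ is the gap vector of a chain with at most $2(N+1)$ pairs.

*Choosing two vectors.* Each link is biased, so $U\cap\{D_u=0\}$ lies in none of the hyperplanes $\{D_\alpha=0\}$. Choose $b$ in this subspace with every $b_\alpha\ne0$.

Each difference $\kappa_\alpha-\kappa_{\alpha'}$ with $\alpha\ne\alpha'$ is analytic on the convex set $\{D\in U:|D_u|<\delta\}$. By Lemma 4 it is not identically zero. So there are arbitrarily small $D\in U$ for which the $N$ numbers $\kappa_\alpha(D)$ are distinct. Fix one that is realised by a chain as above. Put $v^0=0$ and

$$v^k_\alpha=\frac{b_\alpha}{1+2k\,\kappa_\alpha(D)},\qquad k=1,\dots,N .$$

Up to non-zero row and column factors, this is the Cauchy matrix with entries $1/(\frac1{2k}+\kappa_\alpha(D))$, which is invertible. Thus $v^0,\dots,v^N$ are the vertices of a simplex in $\mathbb R^N$. Let $\bar v$ be its centroid.

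*Building the panel.* Take a root $x_0$ with utility and score 0. For small $\eta>0$, attach three chains whose far ends have gap vectors $\eta b$, $D$ and $-D$. Give all their pairs weight $M$. For $k=1,\dots,N$, pair a response $x_k$ of utility 0 with these three ends, with weights $1$, $k$ and $k$. The anchors are $x_0,\dots,x_N$. There are at most $1+6(N+1)+N$ responses and $6(N+1)+3N$ pairs.

Repeat the argument of Lemma 3 with weights $1,k,k$ in (6). As $M\to\infty$, the vector $(s^\alpha_{x_k})_\alpha$ tends to $\eta v^k+o(\eta)$. Put $z=\eta\bar v$. In this limit, the force vectors

$$\big(\varphi_\alpha(z_\alpha-s^\alpha_{x_k},\,0)\big)_{\alpha}=\eta(\bar v-v^k)+o(\eta),\qquad k=0,\dots,N,$$

form a simplex with 0 in its interior when $\eta$ is small. This property is open. Fix such an $\eta$, and then a finite $M$ for which it still holds.

*Attaching the responses.* Let $\xi=(\xi^\alpha_y)$ denote variable scores on the panel, with $\xi^\alpha_{x_0}=0$. Let $\xi^*$ be the panel's own optima. For a new response $i$, consider the vectors

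$$\Phi^{ik}(\xi)=\big(\varphi_\alpha(z_\alpha+t^\alpha_i-\xi^\alpha_{x_k},\,u_i)\big)_\alpha,\qquad k=0,\dots,N .$$

By openness there is an $R\in(0,\delta)$, independent of $K$, such that they form a simplex with 0 in its interior whenever $|u_i|,|t^\alpha_i|\le R$ and $\xi$ is near $\xi^*$. Let $w_{ik}(\xi)>0$ be the barycentric coordinates of 0. They are $C^1$ in $\xi$.

Give the pair $\{i,x_k\}$ weight $\mu\,w_{ik}(\xi)$, and give response $i$ the scores $z_\alpha+t_i^\alpha$. Its balance equations then hold for all $N$ links, identically in $\xi$ and $\mu$.

The equations at the non-root panel responses, for all $N$ links together, form a square $C^1$ system in $\xi$. At $\mu=0$ it is solved by $\xi^*$, and its Jacobian is block diagonal with one grounded Laplacian per link. So it has a solution near $\xi^*$ for small $\mu>0$. Fix such a $\mu$, and fix the weights at the values this solution gives. The root's equations follow from the others. All of (4) holds, so these scores are the optima.

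(b) For each of the finitely many graphs, the optima are a $C^1$ function of the $m$ weights and the $n$ extra utilities. A $C^1$ image of an open subset of $\mathbb R^{m+n}$ has measure zero in a space of higher dimension. □

## C DERIVATIONS OF THE TABLES

**Table 1.** The normal form of $\ell$ has second derivative $\ell''(r\Delta)/\ell''(0)$, where $r=|\ell'(0)|/(2\ell''(0))$. The original scores are $r$ times the normalised ones.

DPO, cDPO and rDPO all have $\ell''=\sigma'$. Their values of $|\ell'(0)|$ are $\frac12$, $\frac12-\epsilon$ and $1/(2-4\epsilon)$. Corollary 2 decides when they are matched, and (5) does so for $\lambda_c$.

The shifted logistic link has $|\ell'(0)|=\sigma(\gamma)$ and $\ell''(\Delta)=\sigma'(\Delta-\gamma)$. Under Bradley–Terry labels its target solves $d=\log\sigma(\Delta+\gamma)-\log\sigma(\gamma-\Delta)$. The right side is analytic, with slope $2\sigma(-\gamma)$ at 0 and limiting slope 1. It is therefore linear only when $\gamma=0$.

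**Table 2.** Each entry is the sum, over the listed labels $p$, of $\operatorname{logit}p$ for DPO, $2p-1$ for IPO, $\operatorname{logit}(0.1+0.8p)$ for cDPO, or $\log\frac{p-0.1}{0.9-p}$ for rDPO. Every step is positive, so neither the anchor nor an intermediate response can win.

**The chain of Section 4.** By (5), the link $e^{-\Delta}\pm\Delta/2$ has target $d/2\mp\operatorname{arsinh}(\frac12\sinh(d/2))$. Summing over the gaps $5,-1,-1,-1$ gives $1\mp(1.8264-3\times0.2577)\approx1\mp1.053$.
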